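# Computing the Pseudoinverse of a Sparse Matrix Faster than Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two randomized methods that compute every entry of the Moore–Penrose pseudoinverse of a sparse matrix in less time than is needed to multiply two dense matrices. Both start from the equation $AXA=A$ and access $A$ only through products with vectors. The first works in finite precision and depends logarithmically on the condition number and the accuracy. For an $n\times n$ matrix with $O(n)$ nonzeros, of any rank and with polynomial condition number, it uses $O(n^{2.214})$ bit operations, or $O(n^{2.19})$ with the recent bound $\omega\le 9/4$ on the matrix multiplication exponent. To our knowledge, no bound below $n^\omega$ was known for this problem. The second method is exact and uses $n^{3-2/\omega+o(1)}$ arithmetic operations. It also inverts sparse matrices over finite fields, where it lowers the exponent of Casacuberta and Kyng from $2.2131$ to $2.157$.

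## 1 Introduction

The pseudoinverse of a matrix solves all of its least squares problems at once, and explicit approximations of it serve as preconditioners and projectors. The standard ways of computing it are the singular value decomposition and the Newton–Schulz iteration [2]. Neither profits much from sparsity, because their intermediate matrices fill in.

Gower and Richtárik [11] set out to do better on large matrices by using only cheap sketches of $A$. Their methods converge linearly, but their iteration bounds are polynomial in the condition number. In several of their experiments Newton–Schulz regains the lead at high accuracy. This leaves a basic question open: can sparsity make the whole pseudoinverse cheaper than dense linear algebra, however ill conditioned the matrix is?

For a single right-hand side the answer is yes. Take an $n\times n$ matrix with $O(n)$ nonzeros and polynomial condition number. Peng and Vempala [17] and Nie [15] solve one system in fewer than $n^\omega$ bit operations, and Kelner [13] recently reached nearly $n^2$. These results do not carry over to the full inverse. Kelner's method applied to each column costs $n^3$, and the block Krylov solvers applied to $n$ columns [10] do not improve on dense inversion, which costs $n^{\omega+o(1)}$ [5]. Over finite fields, where rounding is not an issue, Eberly et al. [7] invert a sparse matrix with $O(n^{2.28})$ operations. Casacuberta and Kyng [4] improved this to $O(n^{2.2131})$.

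In this paper we answer the question in finite precision, and we also improve the exponent in exact arithmetic.

### 1.1 The pseudoinverse and the equation $AXA=A$

The pseudoinverse $A^\dagger$ is the solution of least Frobenius norm of
$$AXA=A. \tag{P1}$$
The symmetric method of [11] repeatedly projects onto two-sided sketches $S^\top AXAS=S^\top AS$ of this equation. We use (P1) in two other ways.

In Section 2 we subtract a matrix of rank $O(n/\ell)$ from the right-hand side of a scaled version of (P1). The solution barely moves, but it becomes an integer matrix whose entries are only $O(\ell)$ words long. Such a matrix can be computed one word at a time using products with $A$ and $A^\top$.

In Section 3 we take a two-sided Krylov sketch that is deeper than necessary, so that the sketched equation has many solutions. One of them is block Hankel, and it is much cheaper to write down than the inverse of a square sketch.

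### 1.2 Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm and $e_i$ for the $i$th coordinate vector. A *product* is a multiplication of $A$ or $A^\top$ by one vector. For $A$ of size $m\times n$ we assume $m\ge n$, transposing if necessary, and we set $\mu=\mathrm{nnz}(A)+m$.

The notation $\tilde O(f)$ means $f^{1+o(1)}$, and $\mathrm{MM}(n,k)$ is the number of operations needed to multiply an $n\times k$ matrix by a $k\times n$ matrix. For integer matrices with $w$-bit entries this takes $\tilde O(\mathrm{MM}(n,k)\,w)$ bit operations. We use standard fast integer and polynomial arithmetic [9].

### 1.3 Main results

A matrix given in fixed point is an integer matrix after scaling, so we state the first result for integer matrices.

**Theorem 1.** Let $0\ne A\in\mathbb Z^{m\times n}$ have entries bounded by $2^\beta$ in absolute value. Let $\kappa\ge1$, $0<\epsilon<1$, $1\le\ell\le n$ and
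$$w=\lceil\beta+\log_2(2m\kappa/\epsilon)\rceil .$$
There is a Las Vegas algorithm that returns an explicit matrix $X$ with
$$\|AXA-A\|\le\epsilon\|A\|,$$
and, whenever $\|A\|\|A^\dagger\|\le\kappa$, also
$$\|X-A^\dagger\|\le\epsilon\|A^\dagger\|.$$
In expectation it uses $O(n\ell)$ products with vectors of $O(w)$-bit integers, and $\tilde O\big((n^2\ell+\mathrm{MM}(n,n/\ell))\,w\big)$ further bit operations.

The residual bound holds already with $\kappa=1$, so it can be reached at a cost that does not involve the condition number.

**Theorem 2.** Let $A$ be a nonsingular $n\times n$ matrix over a field with at least $cn^2$ elements, where $c$ is an absolute constant, and let $1\le\ell\le n$. There is a Las Vegas algorithm that computes $A^{-1}$ with an expected $O(n\ell)$ products and $\tilde O\big(n^2\ell+\ell(n/\ell)^\omega\big)$ further field operations.

Smaller fields are handled by passing to an extension of degree $O(\log n)$. Section 4 extends Theorem 2 to the exact pseudoinverse of a real matrix of any rank.

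With the best choice of $\ell$, the two bounds are at most
$$\tilde O\big((n\mu+n^2\mu^{\frac{\omega-2}{\omega-1}})\,w\big)\qquad\text{and}\qquad\tilde O\big(n\mu+n^{2-1/\omega}\mu^{1-1/\omega}\big). \tag{1}$$
If $\omega>2$ and $w=n^{o(1)}$, both are polynomially smaller than $n^\omega$ whenever $\mu\le n^{\omega-1-\delta}$ for a fixed $\delta>0$. For $\mu=O(n)$ we obtain the following exponents, which are derived in Sections 2.4 and 3.2.

| | classical multiplication | bounds of [1, 14] | with $\omega\le9/4$ [16], characteristic 0 |
|---|---|---|---|
| Dense inversion | 3 | 2.372 | 2.25 |
| **Theorem 1** (bit operations) | 2.5 | 2.214 | 2.19 |
| Method of [4] (field operations) | 2.5 | 2.214 | 2.19 |
| **Theorem 2** (field operations) | 2.334 | 2.157 | 2.112 |

## 2 A Lifting Method Based on (P1)

This section proves Theorem 1. We use Dixon's lifting [6] together with Kelner's idea [13] of perturbing the normal equations so that each lifting step needs only a matrix–vector product. We also use the fact that the adjugate of a typical integer matrix has rank one modulo the determinant. This fact, and the use of high-order lifting residues, appear in Storjohann's work on dense matrices [18, 19]. The new ingredient is the low-rank correction of (P1) in Theorem 7.

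### 2.1 The perturbed matrix

Let $R=2^w$. Then
$$R\ge4,\qquad \max\{n,\ \kappa,\ 1/\epsilon,\ \|A\|\}\le R/2,\qquad \|A\|\ge1.$$
Draw $t_2,\dots,t_{2n}$ independently and uniformly from $\{0,\dots,R^{12}-1\}$. Let $\Delta$ be the Hankel matrix with $\Delta_{ij}=t_{i+j}$, and define
$$M=I+R\Delta+R^{16}I+R^{20}A^\top A. \tag{2}$$
We never form $M$. Multiplying it by a vector of $O(w)$-bit integers takes two products and $\tilde O(nw)$ bit operations.

**Lemma 3.** For every outcome of $\Delta$ we have $M\equiv I\pmod R$ and $I\preceq M\preceq R^{22}I$. The matrix $\hat X=R^{20}M^{-1}A^\top$ satisfies
$$\|A\hat XA-A\|\le2R^{-2}\|A\|.$$
If $\|A\|\|A^\dagger\|\le\kappa$, then also $\|\hat X-A^\dagger\|\le2R^{-2}\|A^\dagger\|$.

*Proof.* The congruence is clear. Write $R^{-20}M=A^\top A+\lambda I+E$ with $\lambda=R^{-4}$ and $E=R^{-20}(I+R\Delta)$. Then $\|E\|\le nR^{-7}\le R^{-6}/2$, which gives both bounds on $M$.

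Let $X_\lambda=(A^\top A+\lambda I)^{-1}A^\top$. We have
$$\hat X-X_\lambda=-(A^\top A+\lambda I+E)^{-1}E\,X_\lambda,\qquad \|(A^\top A+\lambda I+E)^{-1}E\|\le R^{-2}.$$
The singular value decomposition gives
$$\|X_\lambda A\|\le1,\qquad \|X_\lambda\|\le\|A^\dagger\|,\qquad \|AX_\lambda A-A\|\le\tfrac12\sqrt\lambda,\qquad \|X_\lambda-A^\dagger\|\le\lambda\|A^\dagger\|^3.$$
The first claim follows because $\|A\|\ge1$. The second follows because its hypothesis gives $\|A^\dagger\|\le\kappa\le R/2$. ∎

Let $d=\det M$, and let $\eta=dM^{-1}e_n$ be the last column of the adjugate of $M$. Put $a=\eta_n$, so that $(M^{-1})_{nn}=a/d$. The number $d$ is odd, $\eta$ is an integer vector, and
$$0<a\le\|\eta\|\le d\le R^{22n}.$$
The only purpose of $\Delta$ is to secure the following property, which is proved in the Appendix.

**Lemma 4.** With probability at least $2/3$ we have $\gcd(a,d)=1$.

In this event a single congruence decides whether a system has an integer solution.

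**Lemma 5.** Suppose that $\gcd(a,d)=1$, and let $b\in\mathbb Z^n$. Then $M^{-1}b$ is an integer vector if and only if $\eta^\top b\equiv0\pmod d$.

*Proof.* The homomorphism $b\mapsto\eta^\top b$ from $\mathbb Z^n$ to $\mathbb Z/d\mathbb Z$ sends $e_n$ to the unit $a$. It is therefore onto, and its kernel has index $d$. Since $\eta^\top M=de_n^\top$, the kernel contains $M\mathbb Z^n$. This lattice also has index $d$, so the two coincide. ∎

### 2.2 Lifting

Every integer has a unique finite expansion in base $R$ with digits in $[-R/2,R/2)$. An integer of absolute value at most $R^t/4$ has at most $t$ digits. An integer with $t$ digits has absolute value at most $R^t$. Vectors are expanded entrywise.

Given $b=\sum_iR^ib_i\in\mathbb Z^n$ with digit vectors $b_i$, *lifting on $b$* is the following iteration. Start from $r_0=0$. Let $x_i$ be the digit vector congruent to $r_i+b_i$ modulo $R$, and set
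$$r_{i+1}=\frac{r_i+b_i-Mx_i}{R}. \tag{3}$$
The division is exact because $M\equiv I\pmod R$.

**Lemma 6.** For every $t$ we have $\|r_t\|_\infty\le R^{23}$ and
$$\sum_{i<t}R^ib_i=M\sum_{i<t}R^ix_i+R^tr_t. \tag{4}$$
If $M^{-1}b$ is an integer vector, then $x_0,x_1,\dots$ are its digit vectors.

*Proof.* Identity (4) follows by telescoping (3). Let $\rho=\|M\|_\infty+1$, which is at most $R^{23}$. If $\|r_i\|_\infty\le\rho$, then $\|r_{i+1}\|_\infty\le\rho/R+\rho/2\le\rho$. Finally, $M$ is invertible modulo $R^t$, so (4) gives $\sum_{i<t}R^ix_i\equiv M^{-1}b\pmod{R^t}$ for every $t$. This determines the digits. ∎

Each step of lifting costs two products and $\tilde O(nw)$ bit operations, however long the entries of $b$ are.

### 2.3 The method

Set
$$B=R^\ell,\qquad D=R^{50}B,\qquad k=\lceil(22n+1)/\ell\rceil.$$
Then $k=O(n/\ell)$, $k\le R^3$ and $d\le B^k/4$. We describe the method assuming $\gcd(a,d)=1$. Step 6 tests its outcome.

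1. Lift on $e_n$ for $44n+1$ steps, keeping the last coordinate of each $x_i$. This gives $a/d$ modulo $R^{44n+1}$. Recover $a$ and $d$ by rational reconstruction [20].

2. Lift on $de_n$ for $k\ell$ steps, and keep the residuals $v_j=r_{j\ell}$ for $0\le j\le k$. Group the digits of $d$ into blocks of $\ell$, so that $d=\sum_{j<k}B^jg_j$.

3. Compute $c\in[0,d)$ with $ca\equiv DB^{2k}\pmod d$. Lift on $ce_n$ for $2k\ell$ steps, and keep the residuals $u_j=r_{(2k-j)\ell}$ for $0\le j<k$.

4. Form the matrix
$$\boxed{\,W=\Big(\sum_{j<k}g_ju_j\Big)e_n^\top+\sum_{j<k}u_jv_j^\top-B\sum_{j<k}u_jv_{j+1}^\top.\,} \tag{5}$$

5. Compute $T=WM^{-1}$ by lifting on each row of $W$. Then compute $Z=M^{-1}(DI-T)$ by lifting on each column of $DI-T$. Use $\ell+52$ steps for every row and column.

6. Check that the entries of $T$ are at most $R^{26}B$ in absolute value, and that all the runs on the columns of $DI-T$ end with residual zero. If not, start again with a new $\Delta$. Otherwise, round the entries of $Z/D$ to multiples of $R^{-24}$, obtaining $\tilde Z$, and return $X=R^{20}\tilde ZA^\top$.

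The next theorem explains why so few lifting steps suffice in Step 5.

**Theorem 7.** Suppose that $\gcd(a,d)=1$. Then $W$ has rank at most $k$, and the solution $Z$ of
$$MZM=DM-W \tag{6}$$
is an integer matrix with entries at most $2D$ in absolute value. Moreover, $T=WM^{-1}$ is an integer matrix with entries at most $R^{26}B$ in absolute value.

*Proof.* Step 1 is correct because $a,d\le R^{22n}$ and $R^{44n+1}>2R^{44n}$.

By Lemma 6, the run in Step 2 produces the digits of $\eta=M^{-1}(de_n)$. Since $\|\eta\|\le B^k/4$, grouping them into blocks of $\ell$ gives
$$\eta=\sum_{j<k}B^jy_j,\qquad y_j\in\mathbb Z^n,\qquad \|y_j\|_\infty\le B.$$
Telescoping (3) over the $j$th block gives
$$My_j=g_je_n+v_j-Bv_{j+1}.$$
As $M$ is symmetric, (5) now reads $W=\sum_{j<k}u_jy_j^\top M$. Hence $W$ has rank at most $k$, and
$$T=\sum_{j<k}u_jy_j^\top. \tag{7}$$
This is an integer matrix with entries at most $kR^{23}B\le R^{26}B$ in absolute value.

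Next consider Step 3. The number $c$ has at most $k\ell$ digits. So (4) with $t=(2k-j)\ell$ shows that
$$ce_n-B^{2k-j}u_j\in M\mathbb Z^n.$$
Multiplying by $\eta^\top$ gives $B^{2k-j}\eta^\top u_j\equiv ca\equiv DB^{2k}\pmod d$. Since $d$ is odd, we may cancel powers of $B$ and obtain
$$\eta^\top u_j\equiv DB^j\pmod d. \tag{8}$$
Combining (7) and (8),
$$\eta^\top T\equiv D\sum_{j<k}B^jy_j^\top=D\eta^\top\pmod d.$$
Thus every column $b$ of $DI-T$ satisfies $\eta^\top b\equiv0\pmod d$. By Lemma 5, $Z=M^{-1}(DI-T)$ is an integer matrix, and it solves (6). Finally, $\|Z\|\le D+\|T\|\le D+R^{27}B\le2D$. ∎

The entries of $T$ are about $\ell$ words long, so evaluating (7) directly would take about $\ell$ rectangular multiplications. Formula (5) needs only two, and their factors have entries of $O(1)$ words. This is the source of the saving.

### 2.4 Complexity

*Proof of Theorem 1.* Suppose that $\gcd(a,d)=1$. By Theorem 7, the entries of $T$, $DI-T$ and $Z$ have at most $\ell+52$ digits. By Lemma 6, Step 5 computes $T$ and $Z$ exactly, and the test in Step 6 is passed. Lemma 4 therefore bounds the expected number of attempts by $3/2$.

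Now suppose only that the test is passed. Then (4) gives $MZ=DI-T$ for the computed matrices, and $\|T\|\le R^{27}B$. Consequently
$$\|\tilde Z-M^{-1}\|\le\|T\|/D+nR^{-24}\le2R^{-23},$$
and hence $\|X-\hat X\|\le R^{-2}$. We have $\|A\|\le R/2$ and $\|A^\dagger\|\ge1/\|A\|\ge2/R$. So Lemma 3 bounds each of the two relative errors in the theorem by
$$2R^{-2}+\frac1{2R}\le\frac1R\le\epsilon.$$

It remains to count the cost of one attempt.

- Steps 1–3 take $O(n)$ lifting steps. They also take a rational reconstruction and some modular arithmetic on $O(nw)$-bit integers, which cost $\tilde O(nw)$.
- Step 4 takes two multiplications of shape $n\times k\times n$ with $O(w)$-bit entries, and $\tilde O(n^2\ell w)$ other bit operations.
- Step 5 takes $O(n\ell)$ lifting steps.
- Step 6 takes $n$ products and $\tilde O(n^2\ell w)$ bit operations.

Adding these proves the theorem. ∎

For a sparse matrix the total is $\tilde O\big((n\mu\ell+\mathrm{MM}(n,n/\ell))\,w\big)$. Splitting into square blocks gives $\mathrm{MM}(n,n/\ell)=\tilde O(\ell^2(n/\ell)^\omega)$. The choice $\ell=\lceil n\mu^{-1/(\omega-1)}\rceil$ then yields the first bound in (1).

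Fast rectangular multiplication does better. Write $\mathrm{MM}(n,n^\sigma)=n^{\omega(\sigma)+o(1)}$. For $\mu=O(n)$ the exponent is
$$\min_\sigma\ \max\{3-\sigma,\ \omega(\sigma)\}. \tag{9}$$
This is the expression obtained over finite fields in [4], and the bounds of [14] make it smaller than $2.214$. If $\omega\le9/4$, then convexity of $\omega(\sigma)$ together with $\omega(0.31)=2$ [14] makes it smaller than $2.19$, by taking $\sigma=0.815$.

## 3 A Sketching Method Based on (P1)

This section proves Theorem 2. Let $A$ be nonsingular over a field $\mathbb F$, and let $n=k\ell$. For $U,V\in\mathbb F^{n\times k}$ define the Krylov sketches
$$K=[\,U,\ AU,\ \dots,\ A^{\ell-1}U\,],\qquad L=[\,V,\ A^\top V,\ \dots,\ (A^\top)^{\ell-1}V\,]^\top.$$
The matrix $H=LAK$ is block Hankel, with blocks $V^\top A^{i+j+1}U$ for $0\le i,j<\ell$. For $X=KCL$, the sketched equation $LAXAK=LAK$ becomes $HCH=H$.

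If $K$ and $L$ are nonsingular, then $C=H^{-1}$ and $A^{-1}=KH^{-1}L$. This is the factorization used in [4, 7]. The matrix $H^{-1}$ generally has $\ell^2$ different blocks, and forming them is responsible for the term $\mathrm{MM}(n,n/\ell)$ in [4]. We show that, for sketches of twice the depth, the sketched equation has a solution with only $2\ell-1$ different nonzero blocks.

### 3.1 The method

Assume that $K$ and $L$ are nonsingular. Let $P_0,\dots,P_{\ell-1}$ be the $k\times k$ blocks of
$$H^{-1}LA^{\ell+1}U=K^{-1}A^\ell U,$$
and let $Q_0,\dots,Q_{\ell-1}$ be the blocks in the last block row of $H^{-1}$. Define the matrix polynomials
$$P(z)=z^\ell I-\sum_{i<\ell}z^iP_i,\qquad Q(z)=\sum_{j<\ell}z^jQ_j,\qquad F(z)=P(z)Q(z)=\sum_sz^sF_s.$$
Polynomials of this kind occur in the inversion formulas for block Hankel matrices used in [7]. The point of the next theorem is that only their product is needed.

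**Theorem 8.** If $K$ and $L$ are nonsingular, then
$$\boxed{\,A^{-1}=\sum_{i,j\ge0}A^iU\,F_{i+j+1}\,V^\top A^j.\,} \tag{10}$$

*Proof.* For a polynomial $C(y,z)=\sum C_{ij}y^iz^j$ with $k\times k$ coefficients, put
$$[C]=\sum_{i,j}A^iU\,C_{ij}\,V^\top A^j.$$
Then $[yC]=A[C]$ and $[zC]=[C]A$.

Call $C$ *left null* if $\sum_iA^iUC_{ij}=0$ for every $j$. Call it *right null* if $\sum_jC_{ij}V^\top A^j=0$ for every $i$. In either case $[C]=0$. Multiplying on the right by any matrix polynomial in $y,z$ preserves the first property, and multiplying on the left preserves the second. By its definition, $P(y)$ is left null.

Let $G(y,z)=\sum_{i,j<\ell}(H^{-1})_{ij}\,y^iz^j$, so that $[G]=KH^{-1}L=A^{-1}$. Define
$$N(y,z)=(y-z)G(y,z)-P(y)Q(z).$$
Then $[N]=AA^{-1}-A^{-1}A=0$. The coefficient of $y^\ell$ in $(y-z)G$ is $Q(z)$, so we can write
$$N(y,z)=\sum_{i<\ell}y^iN_i(z).$$
The equation $[N]=0$ says that $K$ annihilates the block column with entries $\sum_jN_{ij}V^\top A^j$. Since $K$ is nonsingular, every $N_i(z)$ is right null.

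Setting $y=z$ in the definition of $N$ gives $N(z,z)=-F(z)$. Therefore
$$F(y)-F(z)=P(y)\big(Q(y)-Q(z)\big)+(y-z)G(y,z)-\big(N(y,z)-N(z,z)\big).$$
Dividing by $y-z$, we get
$$\frac{F(y)-F(z)}{y-z}=G(y,z)+P(y)\,\frac{Q(y)-Q(z)}{y-z}-\sum_{i<\ell}\frac{y^i-z^i}{y-z}\,N_i(z).$$
On the right, the second term is left null and the third is right null. The left side equals $\sum_{i,j\ge0}F_{i+j+1}y^iz^j$. Applying $[\,\cdot\,]$ gives (10). ∎

The sum (10) can be evaluated without multiplying dense matrices. Start from $Y_{2\ell-1}=0$ and $X_{2\ell-1}=0$, and for $i=2\ell-2,\dots,0$ compute
$$Y_i=F_{i+1}V^\top+Y_{i+1}A,\qquad X_i=UY_i+AX_{i+1}. \tag{11}$$
By induction, $Y_i=\sum_jF_{i+j+1}V^\top A^j$ and $X_0=\sum_iA^iUY_i=A^{-1}$.

### 3.2 Complexity

We use three published facts. Random entries are drawn uniformly from a finite set $\mathcal S\subset\mathbb F$.

**(F1)** [12, Theorem 2] Let $C$ be a square matrix of rank $r$. Let $T_1$ and $T_2$ be random unit upper and unit lower triangular Toeplitz matrices, respectively. Then the first $r$ leading principal minors of $T_1CT_2$ are nonzero with probability at least $1-r(r+1)/|\mathcal S|$.

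**(F2)** [7, Theorem 2.1] Let $n=k\ell$, let $U=[I_k,\dots,I_k]^\top$, and let $\Lambda=\mathrm{diag}(\delta_1I_k,\dots,\delta_\ell I_k)$ with indeterminates $\delta_i$. Suppose that the leading principal minors of $C\in\mathbb F^{n\times n}$ of orders $k,2k,\dots,n$ are nonzero. Then the Krylov matrix $[U,(\Lambda C\Lambda)U,\dots,(\Lambda C\Lambda)^{\ell-1}U]$ is nonsingular.

**(F3)** [7], see also [3]. A nonsingular block Hankel system with $\ell\times\ell$ blocks of order $k$ can be solved for $k$ right-hand sides in an expected $\tilde O(\ell k^\omega)$ field operations.

*Proof of Theorem 2.* Pad $A$ with an identity block so that $\ell$ divides its order, which at most doubles $n$. Let $\hat A=\Lambda T_1AT_2\Lambda$ with random $T_1,T_2$ and $\delta_i$, and let $V=U$ be as in (F2).

The determinants of the two Krylov matrices of $\hat A$ have degree at most $n^2$ in the $\delta_i$. Apply (F1), then (F2) to $T_1AT_2$ and to its transpose, and then the Schwartz–Zippel lemma. For a suitable $|\mathcal S|=O(n^2)$, both Krylov matrices and $\Lambda$ are nonsingular with probability at least $9/10$. A product with $\hat A$ or $\hat A^\top$ costs one product and $\tilde O(n)$ operations.

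The algorithm has three stages.

1. Compute $V^\top\hat A^sU$ for $1\le s\le2\ell$. This takes $2n$ products and $\tilde O(n^2)$ operations.
2. Compute $P$ and $Q$ by applying (F3) to $H$ and $H^\top$, and multiply them to obtain $F$. This takes $\tilde O(\ell k^\omega)$ operations.
3. Run (11) for $\hat A$. Multiplication by $U$ or $V^\top$ only copies blocks, so this takes $O(n\ell)$ products and $\tilde O(n^2\ell)$ operations.

Finally, form $X=T_2\Lambda X_0\Lambda T_1$ in $\tilde O(n^2)$ operations and test $AX=I$ with $n$ products. Start again if the test fails or if an attempt exceeds a sufficiently large multiple of its expected cost. Each attempt succeeds with constant probability. ∎

For a sparse matrix the total is $\tilde O(n\mu\ell+\ell(n/\ell)^\omega)$. The choice $\ell=\lceil(n^{\omega-1}/\mu)^{1/\omega}\rceil$ gives the second bound in (1). For $\mu=O(n)$ the exponent is $3-2/\omega$.

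This improves on [4] for every $\omega>2$, whatever progress is made on rectangular multiplication. Indeed, a square multiplication splits into $n^{1-\sigma}$ rectangular ones, so $\omega(\sigma)\ge\omega-1+\sigma$. Hence (9) is at least $(\omega+2)/2$, and
$$\frac{\omega+2}{2}-\Big(3-\frac2\omega\Big)=\frac{(\omega-2)^2}{2\omega}>0.$$

## 4 Projections and Rank Deficient Matrices

### 4.1 The exact pseudoinverse

Theorem 1 already covers matrices of any shape and rank. One more two-sided sketch gives Theorem 2 the same scope.

**Corollary 9.** The pseudoinverse of a real $m\times n$ matrix $A$ of rank $r$ can be computed exactly, with probability at least $2/3$, in
$$\tilde O\big(n\mu+r^{2-1/\omega}\mu^{1-1/\omega}\big)$$
arithmetic operations. The rank need not be known.

*Proof.* Let $C=A^\top AA^\top$, which has rank $r$. Pad it with zero rows to make it square, and apply (F1). With high probability, the leading $s\times s$ block of $T_1CT_2$ is nonsingular exactly when $s\le r$. This block has the form $S_1CS_2$ with Toeplitz matrices $S_1$ and $S_2$, and a product with it costs $\tilde O(\mu)$.

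The algorithm of Theorem 2 verifies its output. Running $O(\log n)$ attempts of it therefore tests such a block for nonsingularity with high probability. Doubling and bisection on $s$ find $r$, and $(S_1CS_2)^{-1}$ for $s=r$, within the stated cost.

Let $A=U_r\Sigma V_r^\top$ be the compact singular value decomposition. Then $S_1CS_2=(S_1V_r)\Sigma^3(U_r^\top S_2)$, so both outer factors are nonsingular. It follows that
$$A^\top S_2\,(S_1CS_2)^{-1}\,S_1A^\top=V_r\Sigma^{-1}U_r^\top=A^\dagger.$$
Forming the left side takes $O(n)$ further products and Toeplitz multiplications. ∎

### 4.2 Range space projections

Gower and Richtárik [11] also propose computing approximate range space projections. The orthogonal projector onto the range of $A^\top$ is $A^\dagger A$, which can be formed from $A^\dagger$ with $n$ more products. So the bound of Corollary 9 holds for this projector as well.

In finite precision, suppose that $\|A\|\|A^\dagger\|\le\kappa$ and run Theorem 1 with accuracy $\epsilon/\kappa$. Then $\|XA-A^\dagger A\|\le\epsilon$, and $w$ has at most doubled. The projector onto the range of $A$ is obtained in the same way from $AX$, with $m$ more products.

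## 5 Conclusions and Future Work

The entire pseudoinverse of a sparse matrix can be computed with an exponent below that of matrix multiplication, provided $\omega>2$. This holds in bit complexity with only logarithmic dependence on the condition number, and a smaller exponent is possible in exact arithmetic. Both methods apply to any matrix with fast products. Both remain subcubic with classical matrix multiplication. Our results are asymptotic: we have not optimized the constants in (2), and we report no experiments.

Two questions remain. The first is whether the exponent $3-2/\omega$ can be reached in bit complexity. A natural route would be to replace the dense vectors $u_j$ and $v_j$ in (5) by sparse sketches, as in Section 3, but this appears to require short vectors in lattices of large dimension. The second is whether $n^{2+o(1)}$ operations suffice in either model, which would match the size of the output.

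## Appendix: Proof of Lemma 4

Let $d_j$ be the $j$th leading principal minor of $M$, with $d_0=1$. Thus $d=d_n$ and $a=d_{n-1}$. By Lemma 3, every $d_j$ is odd and lies in $[1,R^{22n}]$, so it has at most $22wn$ prime divisors.

Let $N=R^{12}$ and $p_0=N/(200n)$. We bound separately the probabilities that $a$ and $d$ have a common prime factor $p\le p_0$ and a common prime factor $p>p_0$. The second part follows the idea of Ekedahl's sieve [8].

### Small primes

Let $p\le p_0$ be an odd prime dividing $a$ and $d$. We claim that, over $\mathbb F_p$, the kernel of $M$ contains a nonzero vector $x$ with $x_n=0$. This is clear if the kernel has dimension at least two. Otherwise the kernel is spanned by some $x$. By symmetry, the adjugate of $M$ is then $\gamma xx^\top$ with $\gamma\ne0$, and $0=a=\gamma x_n^2$.

Suppose for the moment that the $t_i$ are exactly uniform modulo $p$. Fix $x\ne0$, and let $x_s$ be its last nonzero coordinate. The $i$th entry of $\Delta x$ is $x_st_{i+s}$ plus a function of earlier variables. Hence $\Delta x$ is uniform in $\mathbb F_p^n$, and so is $Mx$, because $R$ is a unit modulo $p$. A union bound over the lines with $x_n=0$ gives a probability of at most
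$$\frac{p^{n-1}-1}{p-1}\,p^{-n}<\frac1{p(p-1)}.$$

Under the actual distribution of the $t_i$, the probability of any event modulo $p$ is larger by a factor of at most $(1+p/N)^{2n}\le e^{0.01}$. The small primes therefore contribute at most
$$e^{0.01}\Big(\frac16+\frac1{20}+\frac1{42}+\sum_{s\ge11,\ s\text{ odd}}\frac1{s(s-2)}\Big)=e^{0.01}\Big(\frac16+\frac1{20}+\frac1{42}+\frac1{18}\Big)<0.3.$$

### Large primes

Let $p>p_0$ be a prime dividing $d_{n-1}$ and $d_n$. Take the least $j\ge1$ such that $p$ divides both $d_j$ and $d_{j+1}$. Then $p\nmid d_{j-1}$.

Let $f_j$ be the minor of $M$ on rows $1,\dots,j$ and columns $1,\dots,j-1,j+1$. Let $d_j'$ be the principal minor on the indices $1,\dots,j-1,j+1$. The Desnanot–Jacobi identity gives
$$d_{j+1}d_{j-1}=d_jd_j'-f_j^2,$$
so $p$ divides $f_j$.

The minors $d_{j-1}$ and $d_j$ depend only on $t_2,\dots,t_{2j}$, while
$$f_j=R\,d_{j-1}\,t_{2j+1}+(\text{a function of }t_2,\dots,t_{2j}).$$
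Condition on $t_2,\dots,t_{2j}$. There are at most $22wn$ primes $p>p_0$ that divide $d_j$ but not $d_{j-1}$. Each is odd, and divides $f_j$ for exactly one residue of $t_{2j+1}$ modulo $p$. That residue has probability at most $1/p+1/N\le2/p_0$.

Summing over $j$, and using $w,n\le R/2$ and $R\ge4$, the large primes contribute at most
$$\frac{44wn^2}{p_0}=\frac{8800\,wn^3}{R^{12}}\le\frac{550}{R^8}<0.01.$$
The two contributions add up to less than $1/3$. ∎
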